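\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\Res}{Res}

\begin{document}
\begin{frontmatter}

\title{Self-inhibiting binding neuron with any threshold and any delay.
Exact ISI density and bounds on firing rate and variability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A neuron is driven by an excitatory Poisson stream and is returned to rest by its own spikes, which come back after a delay $\Delta$ along a line holding one impulse at a time. For the binding neuron (BN) with memory $\tau$, Vidybida and Kravchuk calculated the stationary interspike interval (ISI) statistics at threshold $N=2$ and $\Delta<\tau$. Here both restrictions are removed. The ISI density is obtained in finite form for every $N\ge2$ and $\Delta>0$. Its mean and coefficient of variation (CV) are expressed through two geometrically convergent series of elementary terms. We then determine how much the feedback can change the statistics. For the BN, and for leaky and perfect integrators that need at least two impulses to fire, it lowers the firing rate by a factor smaller than 2, and leaves the CV below 1 and above one half of its value without feedback. These are the best constants valid for all thresholds. For the BN the CV always exceeds $1/(2\sqrt N)$, and this bound is asymptotically exact as $N\to\infty$. The exact infimum of the CV at fixed $N$ is found for $\Delta\le\tau$, and for unrestricted delays if $N=2$.
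\end{abstract}

\begin{keyword}
Binding neuron \sep Delayed self-inhibition \sep Interspike intervals \sep
Renewal process \sep Coefficient of variation
\end{keyword}
\end{frontmatter}

\section{Introduction}

Some cortical interneurons inhibit themselves through autapses \cite{Bacci}. Such a cell is the smallest circuit with delayed negative feedback, and one of the few whose spike statistics can be calculated without a diffusion approximation. One would like to know both the ISI distribution it produces and the limits of what the feedback can do to the rate and regularity of firing.

Vidybida and Kravchuk \cite{VK} found the ISI density, its mean and its CV for the Poisson-driven BN with threshold $N=2$ and delay $\Delta$ shorter than the memory $\tau$. Higher thresholds, longer delays and the leaky integrate-and-fire (LIF) neuron were simulated, and CV values between 0.5 and 1 were reported. Vidybida and Shchur \cite{VS} expressed the density and its moments, for a class of neurons, through the density $P^0$ without feedback and the solution of an integral equation. They solved that equation for threshold 2 and short delays. Shchur and Vidybida \cite{SV} allowed renewal input. They gave the solution as an infinite series of convolutions, and proved convergence to the stationary regime, under the condition
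\begin{equation}\label{small}
\int_0^\Delta P^0(t)\,dt+\Delta\sup_{t\le\Delta}P^0(t)<1 .
\end{equation}

Without feedback, the BN density for $N=2$ and the firing rate for $N=2,3$ are given in \cite{Vid}. That problem is equivalent to finding the law of a scan statistic, for which there are the general determinant sums of Huntington and Naus \cite{HN} and, for $N=3$, the closed formula of Yuan \cite{Yuan}.

In this paper the problem of \cite{VK} is solved for all $N\ge2$ and all $\Delta>0$, without condition (\ref{small}) (Theorem~\ref{T1}). Next, let $W_1^\Delta$, $c_v^\Delta$ and $W_1^0$, $c_v^0$ be the mean ISI and the CV with and without feedback. For the BN, the LIF neuron and the perfect integrator, with any threshold of at least two impulses and any delay, we prove
\begin{equation}\label{summary}
W_1^0<W_1^\Delta<2W_1^0,\qquad
\frac{c_v^0}{2}<c_v^\Delta\le\sqrt{\frac{2W_1^0}{W_1^\Delta}-1}<1
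\end{equation}
(Theorems~\ref{T2} and \ref{T3}). The first inequality reflects the known fact that restarting an ageing process delays its completion, see \cite{Vidmar}. The others are, to our knowledge, new. Universal bounds for restart were studied in \cite{SB}, where the question is how much a restart can accelerate a process. Finally, Theorem~\ref{T4} shows that the constants in (\ref{summary}) are the best ones valid for all thresholds. It also gives the infimum and supremum of the CV of the BN at each fixed threshold when $\Delta\le\tau$, and for all delays when $N=2$.

\section{Methods}

\subsection{BN without feedback}

The input is a Poisson stream of intensity $\lambda$. We measure time in units of $1/\lambda$, so that $t,\tau,\Delta$ stand for $\lambda t,\lambda\tau,\lambda\Delta$. The input moments are $\theta_1<\theta_2<\dots$, and $\theta_0=0$.

The BN keeps each impulse for a time $\tau$. On holding $N\ge2$ impulses it fires and becomes empty, which is its resting state. Put $k=N-1$. Starting from rest, the BN first fires at
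\[
X=\theta_\nu,\qquad \nu=\min\{n\ge N:\ \theta_n-\theta_{n-k}<\tau\}.
\]
The perfect integrator is the case $\tau=\infty$, where $X=\theta_N$. In the LIF neuron each input raises the voltage by $y_0$, the voltage decays exponentially to its resting value 0, and exceeding $V_0$ causes a spike and a return to rest. We assume $y_0\le V_0$, and let $N\ge2$ be the least integer with $Ny_0>V_0$.

In each model let $P^0$ be the density of $X$. It is at most 1, because firing requires an input. We write
\[
\Pi(t)=\Prob(X>t),\quad W_n^0=\E X^n,\quad \mu=W_1^0,\quad
\sigma^2=\Var X,\quad c_v^0=\sigma/\mu .
\]
The following is a strict form of the ``new better than used'' property, which is familiar for first passage times \cite{MS}.

\begin{lemma}
In all three models,
\begin{equation}\label{nbu}
\Pi(s+t)<\Pi(s)\Pi(t),\qquad s,t>0 .
\end{equation}
\end{lemma}

\begin{proof}
Start a second neuron from rest at time $s$ and give it the same input. The right side is the probability that the first neuron is silent on $]0;s]$ and the second on $]s;s+t]$. Until the first neuron fires, it is at least as excited as the second. So this event contains $\{X>s+t\}$. The difference has positive probability: for small $\varepsilon$, let there be one input in $]s-\varepsilon;s]$, $N-1$ inputs in $]s;s+\varepsilon]$, and no others up to $s+t$.
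\end{proof}

By (\ref{nbu}), $0<\Pi(s)<1$ for $s>0$, and $\Pi$ decays at least exponentially. Integrating (\ref{nbu}) once and twice gives
\begin{equation}\label{nbue}
\int_s^\infty\Pi(t)\,dt\le\mu\,\Pi(s),\qquad \sigma\le\mu .
\end{equation}

\subsection{Feedback line action}

The line is that of \cite{VK}. A spike enters it only if it is empty. After a time $\Delta$ the impulse leaves the line, returns the neuron to rest, and has no further effect.

Thus each ISI starts with one impulse in the line, whose remaining travel time $s\in\,]0;\Delta]$ is called its time to live. Let $X'$ be an independent copy of $X$. Given $s$, the ISI $T_s$ and the next time to live $s'$ are distributed as
\begin{equation}\label{step}
(T_s,s')=\begin{cases}(X,\ s-X),&X<s,\\ (s+X',\ \Delta),&X\ge s.\end{cases}
\end{equation}

\subsection{Derivation outline}

As in \cite{VK,VS}, the stationary ISI $T$ is the mixture of the $T_s$ over the stationary law $f$ of $s$. We denote its density, moments and CV by $P^\Delta$, $W_n^\Delta$ and $c_v^\Delta$.

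We calculate $P^0$ first, and then $f$. The law $f$ is governed by the spike times $0=S_0<S_1<\dots$ of the neuron without feedback, which form a renewal process. For this process define
\[
u=\sum_{r\ge1}(P^0)^{*r},\qquad U(t)=1+\int_0^tu(v)\,dv,\qquad
A_t=t-\max\{S_i:S_i\le t\}.
\]
Moments of $T$ will be written in terms of the age $A_t$, which can be estimated with (\ref{nbu}).

Two general facts are used. One is Harris' inequality: nondecreasing square-integrable functions of finitely many independent real variables have nonnegative covariance \cite{EPW}. The other follows from Jensen's inequality:
\begin{itemize}
\item[(M)] if every component of a mixture has CV greater than $c$, so does the mixture.
\end{itemize}

\section{Main calculation}

\subsection{Probability density $P^0(t)$ for any threshold}

For an integer $e$, let $\varphi_e(x)=x^e/e!$ if $e\ge0$ and $x\ge0$, and $\varphi_e(x)=0$ otherwise. Let $V_n(t)$ be the volume of
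\[
\{0<t_1<\dots<t_n<t:\ t_{i+k}-t_i\ge\tau\ \text{ for } 1\le i\le n-k\},
\]
with $V_0=1$.

\begin{lemma}\label{Ldet}
For $t>0$, $t\notin\tau\mathbb Z$,
\begin{equation}\label{det}
V_n(t)=(-1)^{(k-1)n}\sum_{\substack{j_1,\dots,j_k\ge0\\ j_1+\dots+j_k=n}}
\det_{1\le i,l\le k}\Big[\varphi_{Nj_i-n+i-l}\big(t-(j_i-1)\tau\big)\Big].
\end{equation}
\end{lemma}

This identity is of the type found by Gessel and Krattenthaler for cylindric partitions \cite{GK}. It serves as a tool here, and no priority is claimed for it. A direct proof is given in \ref{AppA}.

The probability that the BN receives exactly $n$ inputs by time $t$ and stays silent is $e^{-t}V_n(t)$. Hence
\begin{equation}\label{P0}
\Pi(t)=e^{-t}\sum_nV_n(t),\qquad
P^0(t)=e^{-t}\sum_n\big(V_n(t)-V_n'(t)\big),
\end{equation}
where only $0\le n\le k\lceil t/\tau\rceil$ contribute. Also
\begin{equation}\label{W0}
W_r^0=r\sum_{n\ge0}\int_0^\infty t^{r-1}e^{-t}V_n(t)\,dt .
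\end{equation}
For $n\ge1$, a determinant in (\ref{det}) vanishes when $t<(\max_i j_i-1)\tau$, and beyond that point it is a polynomial in $t$ and $\tau$. So each integral in (\ref{W0}) is a polynomial in $\tau$ and $e^{-\tau}$. It equals $\E[\theta_{n+1}^{r-1};\nu>n]$. Disjoint blocks of $N$ inputs give $\Prob(\nu>n)\le\Prob(\nu>N)^{\lfloor n/N\rfloor}$, so the series converges geometrically by the Cauchy--Schwarz inequality.

\subsection{Renewal density}

The convolution series for $u$ can be summed for the BN. By (\ref{P0}), the function $Q(t)=e^tP^0(t)$, extended by zero to $t<0$, is piecewise polynomial. Let $b_{ml}$ be the jump of its $l$-th derivative at $m\tau$. Then $Q(t)=\sum_{m,l\ge0}b_{ml}\,\varphi_l(t-m\tau)$. Define the polynomials $R_m(w)=\sum_lb_{ml}w^{l+1}$. Since $Q=\varphi_k$ on $]0;\tau[$, we have $R_0=w^N$. Define rational functions by
\[
H_0(w)=\frac1{1-w^N},\qquad H_m=H_0\sum_{i=1}^mR_iH_{m-i},\quad m\ge1,
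\]
and let $\Omega$ consist of 0 and the $N$-th roots of unity.

\begin{lemma}
For the BN and $t>0$, $t\notin\tau\mathbb Z$,
\begin{equation}\label{u}
u(t)=e^{-t}\sum_{0\le m\le t/\tau}\ \sum_{\omega\in\Omega}
\Res_{z=\omega}\Big[H_m(1/z)\,e^{z(t-m\tau)}\Big].
\end{equation}
\end{lemma}

\begin{proof}
The formal series $R=\sum R_m\xi^m$ and $H=\sum H_m\xi^m$ satisfy $H-1=R+R(H-1)$. The linear map $w^{l+1}\xi^m\mapsto\varphi_l(t-m\tau)$ turns products into convolutions and sends $R$ to $Q$. Each $H_m$ is analytic in $|w|<1$, and $H-1$ vanishes at $w=0$. So the image of $H-1$ converges absolutely and uniformly on bounded intervals, and solves $\tilde u=Q+Q*\tilde u$. The only locally bounded solution of this Volterra equation is $e^tu(t)$. For $x\ge0$,
\[
\varphi_l(x)=\frac1{2\pi i}\oint_{|z|=2}z^{-l-1}e^{zx}\,dz .
\]
Summing over $l$ gives (\ref{u}), because all poles of $H_m(1/z)$ lie in $\Omega$.
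\end{proof}

\subsection{Delays probability density}

The next two lemmas hold in all three models.

\begin{lemma}\label{Lf}
For every $\Delta>0$, the time to live has the unique stationary law
\begin{equation}\label{f}
f(s)=a\,\delta(s-\Delta)+a\,u(\Delta-s),\qquad a=1/U(\Delta).
\end{equation}
After $n$ ISIs, its law is within total variation distance $(1-\Pi(\Delta))^n$ of $f$, whatever the initial law.
\end{lemma}

\begin{proof}
By (\ref{step}), the chain started at $\Delta$ visits the points $\Delta-S_i$ with $S_i<\Delta$, and then returns to $\Delta$. The mean occupation measure of this excursion is $\delta(s-\Delta)+u(\Delta-s)$, with mass $U(\Delta)$. It is invariant, since shifting the excursion by one step replaces the initial visit to $\Delta$ by the final one. From any state, the chain moves to $\Delta$ with probability $\Pi(s)\ge\Pi(\Delta)>0$. Two copies can therefore be coupled to meet at each step with probability at least $\Pi(\Delta)$. This gives uniqueness and the estimate.
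\end{proof}

Under condition (\ref{small}), Eq.~(\ref{f}) is the series solution of \cite{SV}.

\subsection{Averages over the output ISI}

\begin{lemma}
Let $\psi(t)=t^n$, $n\ge1$. Let $Y$ have density $\Pi/\mu$ and be independent of the renewal process. Then
\begin{equation}\label{avg}
W_n^\Delta/a=\int_0^\Delta\E\psi'(A_t)\,dt+\mu\,\E\psi'(A_\Delta+Y).
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{Lf}, the left side is the expected sum of $\psi$ over the ISIs of one excursion. These ISIs are the $S_i-S_{i-1}$ with $S_i<\Delta$, followed by $A_\Delta+X'$. The age grows at unit speed between spikes, so
\[
\sum_{i\ge1:\,S_i<\Delta}\psi(S_i-S_{i-1})+\psi(A_\Delta)=\int_0^\Delta\psi'(A_t)\,dt .
\]
It remains to add $\E[\psi(A_\Delta+X')-\psi(A_\Delta)]=\int_0^\infty\E\psi'(A_\Delta+v)\Pi(v)\,dv$.
\end{proof}

We shall use the notation
\begin{equation}\label{ab}
\alpha(t)=\E A_t=t\,\Pi(t)+\int_0^ts\,\Pi(s)u(t-s)\,ds,\qquad
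\beta(t)=\int_0^t\alpha(v)\,dv .
\end{equation}
Since $A_t\le t$, we have $\alpha(t)\le t$ and $2\beta(t)\le t^2$.

\section{Results}

\subsection{ISI probability density}

\begin{theorem}\label{T1}
Let $N\ge2$ and $\tau,\Delta>0$. Take $\Pi$, $P^0$, $u$ from (\ref{det}), (\ref{P0}), (\ref{u}), and $a=1/U(\Delta)$. The stationary ISI density of the BN is
\begin{multline}\label{PD}
P^\Delta(t)=a\int_0^{\min(t,\Delta)}u(\Delta-s)\Pi(s)P^0(t-s)\,ds\\
+a\begin{cases}U(\Delta-t)P^0(t),&t<\Delta,\\
\Pi(\Delta)P^0(t-\Delta),&t>\Delta.\end{cases}
\end{multline}
Between consecutive points of $\tau\mathbb Z\cup(\Delta+\tau\mathbb Z)$ it equals $\sum_{\omega\in\Omega}q_\omega(t)e^{-\omega t}$, with polynomials $q_\omega$ obtained from (\ref{PD}) by finitely many elementary integrations. With $\mu$ and $W_2^0$ given by (\ref{W0}),
\begin{equation}\label{mom}
W_1^\Delta=\frac{\Delta+\mu}{U(\Delta)},\qquad
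1+(c_v^\Delta)^2=U(\Delta)\,
\frac{2\beta(\Delta)+2\mu\,\alpha(\Delta)+W_2^0}{(\Delta+\mu)^2}.
\end{equation}
Eqs.~(\ref{PD}) and (\ref{mom}) also hold for the other two models, with their own $P^0$.
\end{theorem}

\begin{proof}
By (\ref{step}), $T_s$ has density $P^0(t)$ for $t<s$ and $\Pi(s)P^0(t-s)$ for $t>s$. Averaging with (\ref{f}), as in \cite{VK,VS}, gives (\ref{PD}). Eq.~(\ref{avg}) with $n=1,2$ gives (\ref{mom}).

For the BN, split the integral in (\ref{PD}) at the points of $\tau\mathbb Z$, $\Delta+\tau\mathbb Z$ and $t+\tau\mathbb Z$. Their order changes only when $t$ crosses $\tau\mathbb Z\cup(\Delta+\tau\mathbb Z)$. On each piece, by (\ref{P0}) and (\ref{u}), the integrand is a sum of terms $e^{-t+(1-\omega)s}$ times a polynomial in $s,t$. The endpoints are constants or translates of $t$, so integration gives the stated form. The second term of (\ref{PD}) has this form by the same two equations.
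\end{proof}

For $x\le\tau$, the functions in (\ref{mom}) are simple at every threshold. With sums over $\omega^N=1$, $\omega\ne1$,
\begin{equation}\label{short}
\begin{split}
U(x)&=1+\frac xN+\frac1N\sum\frac{\omega\,(1-e^{(\omega-1)x})}{1-\omega},\\
\alpha(x)&=\frac{N+1}2-Ne^{-x}+\sum\frac{e^{(\omega-1)x}}{1-\omega},\\
\beta(x)&=\frac{(N+1)x}2-N(1-e^{-x})+\sum\frac{1-e^{(\omega-1)x}}{(1-\omega)^2}.
\end{split}
\end{equation}
The first line comes from the term $m=0$ of (\ref{u}). For the second, let $\rho(0),\rho(1),\dots$ be the sequence $0,1,\dots,N,1,\dots,N,\dots$ Up to time $\tau$, exactly every $N$-th input causes a spike. Given $n$ inputs in $]0;x]$, the age $A_x$ thus consists of the last $\rho(n+1)$ of $n+1$ exchangeable spacings. Hence $\alpha(x)=\E\rho(M)$, where $M$ is Poisson with mean $x$. Now use $\rho(n)=(N+1)/2+\sum\omega^n/(1-\omega)$ for $n\ge1$; the two sides have the same increments and the same average over a period. Integration gives the third line, and also
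\begin{equation}\label{betab}
\beta(x)=\E\sum_{n<M}\rho(n)\le\frac{(N+1)x}{2}.
\end{equation}
For the perfect integrator, (\ref{short}) and (\ref{betab}) hold for all $x$. For $N=2$ and $\Delta<\tau$, Eqs.~(\ref{mom}) and (\ref{short}) reproduce the mean and the CV of \cite{VK}.

\subsection{Properties of the ISI probability density}

Theorems~\ref{T2} and \ref{T3} use (\ref{nbu}) but no explicit expression for $P^0$. For fixed $s>0$ put
\[
p=\Pi(s),\qquad h(v)=p\,\Pi(v)-\Pi(s+v),\qquad D=\int_0^\infty h(v)\,dv .
\]
The survival function of $T_s$ equals $\Pi(t)$ for $t\le s$ and $\Pi(t)+h(t-s)$ for $t>s$. Since $0<h(v)\le p$ for $v>0$, we have $D>0$ and $\int_0^\infty vh(v)\,dv\ge D^2/(2p)$. Therefore
\begin{equation}\label{Ts}
\E T_s=\mu+D,\qquad
\Var T_s\ge\sigma^2+2(s-\mu)D+\frac{1-p}{p}D^2 .
\end{equation}

\subsubsection{Mean interspike interval and higher moments}

\begin{theorem}\label{T2}
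In all three models, for every $N\ge2$, $\Delta>0$ and integer $n\ge2$,
\begin{equation}\label{Wn}
W_n^\Delta\le n!\,\mu^{n-1}W_1^\Delta .
\end{equation}
Moreover, $\mu<W_1^\Delta<2\mu$ and $(c_v^\Delta)^2\le2\mu/W_1^\Delta-1<1$.
\end{theorem}

\begin{proof}
Let $s<t$. Given $A_{t-s}=v$, the renewal process has no point in $]t-s;t]$ with probability $\Pi(v+s)/\Pi(v)\le\Pi(s)$. So $\Prob(A_t>s)\le\Pi(s)$, while $\Prob(A_t>s)=0$ for $s\ge t$. For $\psi(t)=t^n$ this gives
\begin{align*}
\int_0^\Delta\E\psi'(A_t)\,dt&\le\int_0^\Delta(\Delta-s)\psi''(s)\Pi(s)\,ds,\\
\E\psi'(A_\Delta+Y)&\le\E\psi'(Y)+\int_0^\Delta\E\psi''(s+Y)\,\Pi(s)\,ds .
\end{align*}
Let $Z$ be exponential with mean $\mu$. By (\ref{nbue}), the hazard rate of $Y$ is at least $1/\mu$. Thus $Z$ stochastically dominates $Y$, and also $Y-\Delta$ conditioned on $Y\ge\Delta$. Consequently $\E\psi''(s+Y)\le\E\psi''(s+Z)$, and
\[
\E\psi'(Y)\le\E[\psi'(Y);Y<\Delta]+\Prob(Y\ge\Delta)\,\E\psi'(\Delta+Z).
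\]
Insert these bounds into (\ref{avg}) and use $\psi'(s)+\mu\E\psi''(s+Z)=\E\psi'(s+Z)$. The result is
\[
W_n^\Delta/a\le\mu\,\E\,G(\min(Y,\Delta)),\qquad
G(s)=(\Delta-s)\psi''(s)+\E\psi'(s+Z).
\]
On $[0;\Delta]$ we have $G'(s)=(\Delta-s)\psi'''(s)+\E\psi''(s+Z)-\psi''(s)\ge0$. So the bound remains true with $Z$ in place of $Y$.

As a function of $\Delta$, the quantity $\E\,G(\min(Z,\Delta))$ starts from $\E\psi'(Z)=\mu\E\psi''(Z)$ and has derivative
\[
\E[\psi''(Z);Z<\Delta]+e^{-\Delta/\mu}\,\E\psi''(\Delta+Z)=\E\psi''(Z)=n!\,\mu^{n-2}.
\]
Hence $W_n^\Delta\le a(\Delta+\mu)\,n!\,\mu^{n-1}$, which is (\ref{Wn}) by (\ref{mom}).

Averaging the first equation of (\ref{Ts}) gives $W_1^\Delta>\mu$. The case $n=2$ of (\ref{Wn}) reads $1+(c_v^\Delta)^2\le2\mu/W_1^\Delta$. Since $c_v^\Delta>0$, the remaining claims follow.
\end{proof}

\subsubsection{Coefficient of variation}

\begin{theorem}\label{T3}
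In all three models, $c_v^\Delta>c_v^0/2$ for every $N\ge2$ and $\Delta>0$.
\end{theorem}

\begin{proof}
Let $m=\E[X-s\mid X>s]>0$. Then $D=p(\mu-m)$, so $\E T_s<(1+p)\mu$. By (M), it suffices to prove
\begin{equation}\label{goal}
\Var T_s\ge\tfrac14(1+p)^2\sigma^2 .
\end{equation}

Suppose $p\ge1/5$. Given $X\ge s$, the variable $T_s$ has mean $s+\mu$ and variance $\sigma^2$. Otherwise it is less than $s$. The law of total variance and (\ref{nbue}) give
\[
\Var T_s\ge p\sigma^2+p(1-p)\mu^2\ge p(2-p)\sigma^2 .
\]
This implies (\ref{goal}), since $4p(2-p)-(1+p)^2=(5p-1)(1-p)\ge0$.

Suppose $p<1/5$. The law of total variance, applied to $X$, gives $\sigma^2\ge p(1-p)m^2$. Also $\mu=\E\min(X,s)+pm\le s+pm$. Using this in (\ref{Ts}) and minimizing over $D$, we get
\begin{multline*}
\Var T_s\ge\sigma^2-2pmD+\frac{1-p}pD^2\ge\sigma^2-\frac{p^3m^2}{1-p}\\
\ge\Big(1-\frac{p^2}{(1-p)^2}\Big)\sigma^2\ge\frac{15}{16}\sigma^2 .
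\end{multline*}
This implies (\ref{goal}) as well, since $(1+p)^2/4<9/25$.
\end{proof}

\subsubsection{Range of the coefficient of variation for BN}

To turn Theorem~\ref{T3} into an absolute bound, we need a lower bound for $c_v^0$. Correlation inequalities were applied to scan waiting times by Janson \cite{Janson}. We apply them to the number of inputs $\nu$. By Wald's identity, $\mu=\E\nu=N+\eta$, where $\eta=\E(\nu-N)>0$.

\begin{lemma}\label{Lvar}
For the BN, $\sigma^2\ge N+2\eta+\eta^2$. In particular, $c_v^0>1/\sqrt N$. Also $\eta\to\infty$ and $c_v^0\to1$ as $\tau\to0$.
\end{lemma}

\begin{proof}
Write $X^2=\sum_{n\ge0}(\theta_{n+1}^2-\theta_n^2)\mathbf 1_{\{\nu>n\}}$. Both $\theta_n$ and $\mathbf 1_{\{\nu>n\}}$ are nondecreasing functions of the first $n$ input gaps. By Harris' inequality,
\[
W_2^0=2\sum_{n\ge0}\E[\theta_n+1;\nu>n]\ge2\sum_{n\ge0}(n+1)\Prob(\nu>n)=\E\,\nu(\nu+1).
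\]
So $\sigma^2\ge\Var\nu+\E\nu$.

Put $K=\nu-N$. The event $K\ge n$ means that $\theta_{i+k}-\theta_i\ge\tau$ for $i=1,\dots,n$. Harris' inequality and shift invariance of the gaps give
\[
\Prob(K\ge n+l)\ge\Prob(K\ge n)\,\Prob(K\ge l).
\]
Summing over $n\ge1$ and $l\ge0$ yields $\E K(K+1)/2\ge\eta(\eta+1)$, that is, $\Var\nu\ge\eta^2+\eta$. This proves the variance bound, whose right side exceeds $(N+\eta)^2/N$.

Finally, $\eta\ge\sum_{n\ge1}\Prob(K\ge1)^n\to\infty$ as $\tau\to0$. The variance bound and (\ref{nbue}) then give $c_v^0\to1$.
\end{proof}

With $U,\alpha,\beta$ given by (\ref{short}) for all $x>0$, define
\begin{equation}\label{CN}
\begin{split}
C_N(x)&=U(x)\,\frac{2\beta(x)+2N\alpha(x)+N(N+1)}{(x+N)^2},\\
\gamma_N&=\inf_{x>0}\sqrt{C_N(x)-1}.
\end{split}
\end{equation}
By (\ref{mom}), $C_N(x)-1$ is the squared CV of the perfect integrator with delay $x$.

\begin{theorem}\label{T4}
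Consider the BN with threshold $N\ge2$.
\begin{itemize}
\item[(a)] For all $\tau,\Delta>0$, \ $1/(2\sqrt N)<c_v^\Delta<1$.
\item[(b)] Over $0<\Delta\le\tau<\infty$, the infimum of $c_v^\Delta$ is $\gamma_N$ and the supremum is $1$. Neither is attained.
\item[(c)] For $N=2$, statement (b) holds over all $\tau,\Delta>0$.
\item[(d)] $2\sqrt N\,\gamma_N\to1$ as $N\to\infty$. Over all $N,\tau,\Delta$,
\[
\inf W_1^\Delta/W_1^0=1,\qquad \sup W_1^\Delta/W_1^0=2,\qquad
\inf c_v^\Delta/c_v^0=1/2 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) Combine Theorems~\ref{T2} and \ref{T3} with Lemma~\ref{Lvar}.

(b) Let $\Delta\le\tau$, and evaluate $U,\alpha,\beta$ at $\Delta$. Put $w_1=\Delta+N$ and $w_2=2\beta+2N\alpha+N(N+1)$. Lemma~\ref{Lvar} gives $W_2^0\ge N(N+1)+2(N+1)\eta+2\eta^2$. So, by (\ref{mom}),
\begin{equation}\label{cmp}
1+(c_v^\Delta)^2\ge U\,\frac{w_2+2(\alpha+N+1)\eta+2\eta^2}{w_1^2+2w_1\eta+\eta^2}.
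\end{equation}
We claim that
\[
(\alpha+N+1)w_1-w_2=(N+1)\Delta-2\beta+(\Delta-N)\alpha\ge0 .
\]
For $\Delta\ge N$ this follows from (\ref{betab}). For $\Delta<N$, the bounds $\alpha\le\Delta$ and $2\beta\le\Delta^2$ show that the expression is at least $\Delta$. Thus
\[
\frac{w_2}{w_1^2}\le\frac{\alpha+N+1}{w_1}<2 .
\]
Comparing the numerator and denominator of (\ref{cmp}) term by term, we obtain $1+(c_v^\Delta)^2>Uw_2/w_1^2=C_N(\Delta)$. Hence $c_v^\Delta>\gamma_N$.

As $\tau\to\infty$, $X$ decreases to $\theta_N$, so $\mu\to N$ and $W_2^0\to N(N+1)$. For fixed $\Delta$, then, $1+(c_v^\Delta)^2\to C_N(\Delta)$, and the infimum is $\gamma_N$. As $\Delta=\tau\to0$, Lemma~\ref{Lvar} gives $1+(c_v^\Delta)^2\ge W_2^0/(\Delta+\mu)^2\to2$. Together with (a), this settles the supremum.

(c) See \ref{AppB}.

(d) Let $\varepsilon=\Prob(\theta_N\le x)$. For the perfect integrator, $\Prob(S_r\le x)\le\varepsilon^r$, so $U(x)\le1/(1-\varepsilon)$. With $\alpha\le x$ and $2\beta\le x^2$ we get
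\begin{equation}\label{Cup}
C_N(x)\le\frac1{1-\varepsilon}\Big(1+\frac N{(x+N)^2}\Big).
\end{equation}
Take $x=N-N^{2/3}$. Chernoff's bound gives $\varepsilon\le\exp(-N^{1/3}/2)$, so $C_N(x)-1\le(1+o(1))/(4N)$. By (a) and (b), $\gamma_N\ge1/(2\sqrt N)$. Hence $2\sqrt N\gamma_N\to1$.

For the perfect integrator with this delay, $c_v^0=1/\sqrt N$, so $c_v^\Delta/c_v^0\to1/2$. Also $W_1^\Delta/W_1^0=(x+N)/(NU(x))\to2$. For each $N$, the two ratios for the BN tend to those of the perfect integrator as $\tau\to\infty$. Lastly, $W_1^\Delta/W_1^0\le1+\Delta/\mu\to1$ as $\Delta\to0$. Theorems~\ref{T2} and \ref{T3} supply the opposite bounds.
\end{proof}

Numerical evaluation of (\ref{CN}), which the proofs do not use, gives $\gamma_2\approx0.647$, $\gamma_3\approx0.502$ and $\gamma_4\approx0.420$. The inequality $\gamma_N<1/2$ for every $N\ge4$ follows from (\ref{Cup}) with $x=1/2$, where $\varepsilon\le x^N/N!\le1/384$.

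\section{Discussion}

The two ends of the range 0.5--1 reported in \cite{VK} have different status. The upper end is a consequence of (\ref{nbu}) and holds in all three models. The lower end depends on the threshold, and a BN with $N\ge4$ can fire more regularly than that.

The proof of Theorem~\ref{T4}(d) shows when self-inhibition is most effective. The threshold is high, little excitation is forgotten, and the inhibitory impulse arrives just before the next spike is due. The ISI then gains an almost constant addition, nearly equal to its former mean. The rate and the CV are both nearly halved, and by Theorems~\ref{T2} and \ref{T3} no choice of parameters does more.

Some questions are left open. For $N\ge3$ and unrestricted delays, the infimum of the CV is located only between $1/(2\sqrt N)$ and $\gamma_N$. The series (\ref{W0}) are not summed in closed form for general $N$. For the LIF neuron we obtain the bounds and the relations (\ref{PD}), (\ref{mom}), but no explicit $P^0$. Lines carrying several impulses and non-Poisson input are not treated.

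\subsection{Conclusions}

The stationary ISI density of the Poisson-driven BN with a one-impulse inhibitory line has a finite expression at every threshold $N\ge2$ and every delay. For the BN, the LIF neuron and the perfect integrator with $N\ge2$, the effect of this feedback is confined by (\ref{summary}), and the BN approaches the numerical limits there. In particular, a large loss of firing rate forces the output to be regular.

\appendix

\section{Proof of Lemma~\ref{Ldet}}\label{AppA}

We prove a lattice version and pass to the limit. Checking a determinant against a recursion and its boundary conditions is the method used by Sch\"utz for the exclusion process \cite{Schutz}.

For integers $e,x$, let $g_e(x)$ be the coefficient of $z^x$ in the Laurent series of $z^e(1-z)^{-e-1}$ at 0. Then
\[
g_e(x+1)-g_e(x)=g_{e-1}(x),\qquad g_e(x)=0\ \text{ for } x<e .
\]
For $x\ge0$, $g_e(x)=\binom xe$, which is zero if $e<0$.

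Fix an integer $d\ge1$. Call $y\in\mathbb Z^k$ admissible if
\[
y_1\ge\dots\ge y_k\ge\max(y_1-d-1,\,-d).
\]
Let $L_n(y)$ count the integer sequences $x_1\ge\dots\ge x_n\ge0$ with $x_i<y_i$ for $i\le\min(k,n)$ and $x_{i+k}<x_i-d$ for $i\le n-k$. With $j$ ranging as in (\ref{det}), put
\[
F_n(y)=(-1)^{(k-1)n}\sum_j\det\big[g_{Nj_i-n+i-l}(y_i-(j_i-1)d)\big].
\]
We show that $L_n(y)=F_n(y)$ for admissible $y$, by induction on $n$ and, for fixed $n$, on $y_1$.

\emph{Case $n=0$.} The matrix $[g_{i-l}(y_i+d)]$ is triangular with unit diagonal, so $F_0=1=L_0$.

\emph{Case $n\ge1$, $y_1\le0$.} Here $L_n=0$. In the term of a determinant belonging to a permutation $\pi$, the indices $e_i=Nj_i-n+i-\pi(i)$ sum to $n$. Let $r\le n$ be the number of rows with $j_i\ge1$. These rows have nonpositive arguments, so a nonzero term needs $e_i\le0$ in each of them. Over the other $k-r$ rows, the sum of $i-\pi(i)$ is at most $r(k-r)$. The sum of their $e_i$ is then at most $(k-r)(r-n)\le0$. This contradicts $n\ge1$, so $F_n=0$.

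\emph{Case $n\ge1$, $y_1\ge1$.} Obtain $y^-$ by lowering by 1 all coordinates equal to $y_1$, and let $y^+=(y_2,\dots,y_k,y_1-1-d)$. Both are admissible. Separating $x_1<y_1-1$ from $x_1=y_1-1$ gives
\begin{equation}\label{rec}
L_n(y)=L_n(y^-)+L_{n-1}(y^+).
\end{equation}
We verify (\ref{rec}) for $F$ by lowering the coordinates one at a time, from the left.

Lowering $y_1$ decreases $F_n$ by the same sum of determinants with the first row replaced by
\[
g_{Nj_1-n-l}\big(y_1-1-(j_1-1)d\big).
\]
This row vanishes if $j_1=0$. Otherwise move it to the bottom, which gives the sign $(-1)^{k-1}$. Since $N=k+1$, the resulting matrix is the one in $F_{n-1}(y^+)$ with index $(j_2,\dots,j_k,j_1-1)$. So the decrease is $F_{n-1}(y^+)$.

Each later step lowers a coordinate $y_{i+1}$ that currently equals $y_i+1$. In the difference, rows $i$ and $i+1$ are the same function of $j_i$ and of $j_{i+1}$, respectively. The summand is antisymmetric in these two indices, so the difference is zero. Thus $F$ satisfies (\ref{rec}), and the induction is complete.

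Now take all $y_i=\lfloor td/\tau\rfloor$ and let $d\to\infty$. Under the change of variables $t_i=t-x_i\tau/d$, Riemann sums give $(\tau/d)^nL_n\to V_n(t)$. Since $t\notin\tau\mathbb Z$, every argument in $F_n$ tends to $+\infty$ or $-\infty$. Entries with negative index are therefore eventually zero, and for every $e$
\[
(\tau/d)^e\,g_e\big(y_i-(j_i-1)d\big)\to\varphi_e\big(t-(j_i-1)\tau\big).
\]
The indices in each term sum to $n$, so (\ref{det}) follows. \qed

\section{Proof of Theorem~\ref{T4}(c)}\label{AppB}

Let $N=2$ and $\Delta>\tau$. We must show $c_v^\Delta>\gamma_2$. Split the excursion of Lemma~\ref{Lf} at the first $i$ with $\Delta-S_i\le\tau$. The earlier states have $s>\tau$. The remaining part, if there is one, visits states in the same way as an excursion for the delay $\Delta'=\Delta-S_i\le\tau$. So the law of $T$ is a mixture of laws of $T_s$ with $s>\tau$ and of stationary ISI laws for delays $\Delta'\le\tau$. The latter have CV above $\gamma_2$ by part (b). Also $\gamma_2^2\le C_2(0+)-1=1/2$. By (M), it suffices to prove
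\[
\Phi=\Var T_s-\tfrac12(\E T_s)^2>0,\qquad s>\tau .
\]

The mean and the CV without feedback, quoted in \cite[Secs.~2.1, 4.2.2]{VK}, are equivalent to
\[
\mu=2+\eta,\quad \eta=\frac1{e^\tau-1},\quad
B\equiv\sigma^2-\frac{\mu^2}2=2\tau\eta(1+\eta)+\frac{\eta^2}2 .
\]
The reset at $s$ matters only if the BN then holds an impulse. The probability of holding one with remaining storage time in $dr$, $0<r<\tau$, is at most $e^{-\tau}dr$. The next input comes within time $r$ with probability $1-e^{-r}$. In that case the reset postpones the spike by $\mu-1=1+\eta$ on average, and otherwise it has no effect. Hence
\[
D\le e^{-\tau}(1+\eta)\int_0^\tau(1-e^{-r})\,dr
=\eta\,(\tau-1+e^{-\tau})\le\frac{\eta\tau^2}{1+\tau}.
\]
Using (\ref{Ts}), $s>\tau$ and $D\le\eta\tau$, we get $\Phi\ge B-DJ$, where $J=6+3\eta-2\tau+\eta\tau/2$. If $J\le0$, we are done. Otherwise
\[
\Phi\ge B-\frac{\eta\tau^2J}{1+\tau}
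=\frac{\eta\tau}{1+\tau}
\Big[2(\tau-1)^2+\eta\Big(\frac52+\frac1{2\tau}-\tau-\frac{\tau^2}2\Big)\Big].
\]
If the coefficient of $\eta$ in the square bracket is positive, so is $\Phi$. If it is not, then $\tau>1$ and $\eta<1$, and the square bracket is at least $(3\tau^2-10\tau+9)/2>0$. \qed

\end{document}
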